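# The worst-case disturbance gain of distributed generalized Nash equilibrium seeking in strongly monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi and Grammatico proved that a distributed primal-dual controller steers single- and double-integrator agents to the variational equilibrium of a game with affine coupling constraints, if the pseudo-gradient is $\mu$-strongly monotone and $\theta_0$-Lipschitz. They left its robustness open. Under their assumptions and gain condition, we determine its worst-case sensitivity to actuator disturbances. Starting from equilibrium, a disturbance of amplitude $\varepsilon$ moves the actions by $O(\varepsilon\log^pT)$ within time $T\ge2$, where
$$p=1-\tfrac1\pi\arcsin(\mu/\theta_0).$$
The constant is independent of the action dimensions, the number of constraints and the local convex sets. On every connected graph with at least two agents, quadratic games with $O(\log T)$ constraints attain this order. For a strictly feasible game, the asymptotic error is $O(\varepsilon\log^p(1/\varepsilon))$ as $\varepsilon\to0$, although the closed loop need not be exponentially stable.

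## I. Introduction

Controllers that seek a generalized Nash equilibrium (GNE) are meant to run in feedback with vehicles, generators and other physical agents. Their commands are never executed exactly, so it matters how far a small persistent error can drive the network from equilibrium.

*Literature review:* Without coupling constraints, consensus-based gradient play converges exponentially [4]. It is therefore input-to-state stable (ISS), and Romano and Pavel [5] use this to reject disturbances. Building on [3], Bianchi and Grammatico [1] added coupling constraints, for single and double integrators. They point out in [1, §IV] that they do not obtain exponential convergence, nor the robustness that follows from it. The extensions to multi-integrators [2] and to discrete time [6] establish nominal convergence. ISS arguments appear in [7], for quadratic games and a different scheme.

In optimization, known results on primal-dual flows include $L_2$ gains [8], ISS under equality constraints [9], and exponential stability under a rank condition [10]. An $L_2$ gain controls only the mean-square error. The other two results do not cover projections onto general convex sets, and their constants depend on the small singular values of the constraint matrix.

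*Contribution:* We study the controllers of [1], unmodified.

- We bound the peak error of the actions by $\varepsilon\log^p t$, up to a constant and a vanishing transient. Constraint violation and disagreement have linear gain. No rank condition, polyhedrality or potential is needed.
- We construct games on which the bound is attained, with dimension growing logarithmically in the horizon. Thus, for every condition number, no bound that is uniform over games can have a smaller exponent. For potential games the optimal exponent is $1/2$.
- We transfer both results to double integrators, without local constraints as in [1].

To our knowledge, both bounds are new. The upper bound adapts Brézis' smoothing estimate for subgradient flows [11], Campanato's comparison method [12] and Zames–Falb multipliers [13], the last applied across time scales. A related accumulation over scales occurs for the last iterate of the subgradient method [14]. The lower bound follows the pattern of classical counterexamples for sectorial operators, which combine lacunary spectra with Toeplitz forms or weighted exponential bases [15], [16].

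*Basic notation:* $\|\cdot\|$ is the Euclidean norm and $(\cdot)_+$ the componentwise positive part. For a stack $y$ of $N$ blocks of equal size, $y^\perp$ is its component orthogonal to the consensus subspace $\{\mathbf 1_N\otimes\bar y\}$.

*Operator-theoretic definitions:* $\mathrm N_S$ is the normal cone of a closed convex set $S$, and $\mathrm N_+$ is that of the nonnegative orthant. $\Pi_S(y,\cdot)$ projects onto the tangent cone of $S$ at $y$.

We use the following fact [11, Th. 3.1]. If $\mathcal A$ is maximal monotone, then $-\dot\omega\in\mathcal A(\omega)$ has a unique Lipschitz solution from each point of the domain. Its right derivative satisfies the inclusion at all times and has nonincreasing norm.

## II. Mathematical setup

Agent $i\in\{1,\dots,N\}$, $N\ge2$, has action $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ and cost $J_i(x_i,x_{-i})$. The joint action $x\in\Omega=\prod_i\Omega_i\subseteq\mathbb R^n$ must satisfy $m\ge1$ constraints $Ax\le b$, where $A=[A_1,\dots,A_N]$, $b=\sum_ib_i$ and $\|A_i\|\le\bar a$. The pseudo-gradient is $F=\operatorname{col}(\nabla_{x_i}J_i)$. The hypotheses are those of [1].

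**Standing Assumption 1.** The sets $\Omega_i$ are closed and convex. The feasible set is nonempty and satisfies Slater's qualification. Each $J_i$ is $C^1$ and convex in $x_i$. □

**Standing Assumption 2.** $F$ is $\mu$-strongly monotone and $\theta_0$-Lipschitz on $\mathbb R^n$, with $\mu>0$. □

**Standing Assumption 3.** The agents communicate over a connected undirected graph, with weights $w_{ij}$ and Laplacian $L$. □

We also write $L$ for $L\otimes I$. The variational GNE $x^*$ is the unique point for which some $\lambda^*$ satisfies
$$0\in F(x^*)+A^\top\lambda^*+\mathrm N_\Omega(x^*),\qquad Ax^*-b\in\mathrm N_+(\lambda^*).\tag{1}$$
Throughout,
$$\beta:=\tfrac2\pi\arcsin(\mu/\theta_0)\in(0,1],\qquad p:=1-\beta/2\in[\tfrac12,1).$$
For example, the condition numbers $\theta_0/\mu=1,\sqrt2,2$ give $p=\frac12,\frac34,\frac56$.

## III. Generalized equilibrium seeking under disturbances

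Agent $i$ stores an estimate $x^i$ of $x$, with $x^i_i=x_i$, a multiplier $\lambda_i\ge0$ and an auxiliary state $z_i$. We add to [1, Alg. 1] a measurable disturbance with $\|d(t)\|\le\varepsilon$:
$$
\begin{aligned}
\dot x_i&=\Pi_{\Omega_i}(x_i,u_i+d_i),\\
u_i&=-\nabla_{x_i}J_i(x^i)-A_i^\top\lambda_i-c\textstyle\sum_jw_{ij}(x_i-x^j_i),\\
\dot x^i_{-i}&=-c\textstyle\sum_jw_{ij}(x^i_{-i}-x^j_{-i}),\qquad \dot z_i=\sum_jw_{ij}(\lambda_i-\lambda_j),\\
\dot\lambda_i&=\Pi_{\mathbb R^m_{\ge0}}\big(\lambda_i,\,A_ix_i-b_i-\textstyle\sum_jw_{ij}(z_i-z_j+\lambda_i-\lambda_j)\big).
\end{aligned}\tag{2}
$$
Stack the states as $X=\operatorname{col}(x^i)$, $z$, $\lambda$, and set $\omega=\operatorname{col}(X,z,\lambda)$. Let $\mathcal R$ be the selection matrix with $x=\mathcal RX$, and define
$$B=\operatorname{diag}(A_i)\mathcal R,\quad \mathbf b=\operatorname{col}(b_i),\quad \mathbf F(X)=\operatorname{col}(\nabla_{x_i}J_i(x^i)),\quad G(X)=\mathcal R^\top\mathbf F(X)+cLX .$$
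Then (2) reads
$$
\begin{aligned}
\dot X&\in-G(X)-B^\top\lambda-\mathcal R^\top\mathrm N_\Omega(x)+\mathcal R^\top d,\qquad \dot z=L\lambda,\\
\dot\lambda&\in BX-\mathbf b-L\lambda-Lz-\mathrm N_+(\lambda).
\end{aligned}\tag{3}
$$
The map $\mathbf F$ is $\theta$-Lipschitz for some $\theta\le\theta_0$ [1, Lem. 3]. Thus (3) is a Lipschitz perturbation of a normal-cone flow. It has a unique locally absolutely continuous solution from each point of $\Xi=\{\omega:x\in\Omega,\ \lambda\ge0\}$ [11, Ch. III]. As in [1], we always take
$$c>\frac{(\theta_0+\theta)^2+4\mu\theta}{4\mu\lambda_2(L)},$$
where $\lambda_2(L)$ is the algebraic connectivity.

**Lemma 1** ([1, Lem. 2 and 4], [3])**.** There is $\alpha>0$, depending only on $\mu,\theta_0,\theta,c$ and the graph, such that
$$(G(X)-G(X'))^\top(X-X')\ge\alpha\|X-X'\|^2\quad\text{whenever }X'^\perp=0 .$$
For $d=0$, equilibria of (3) exist. Each has $X=X^*:=\mathbf 1_N\otimes x^*$ and $\lambda=\mathbf 1_N\otimes\lambda^*$, with $\lambda^*$ satisfying (1). □

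A *constant* is a positive number depending only on $\mu,\theta_0,\theta,c,\bar a$ and the graph. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$.

Without coupling constraints, Lemma 1 gives $\limsup\|X-X^*\|\le\varepsilon/\alpha$ at once. With them, an argument through exponential stability is not available.

**Remark 1.** Take $\Omega_i=\{y\in\mathbb R^2:y_2\ge|y_1|^{3/2}\}$, $J_i=\frac12\|x_i\|^2+[-1\ \ 1]x_i$, $A_i=[1\ \ 0]$, $b_i=0$ and $d=0$. Then $x^*=0$, and $\lambda^*=1$ is unique. For small $r>0$, start from $x_i=(r^2,r^3)$, exact estimates, $z=0$ and $\lambda_i=1-r^2-\frac32r(1+r^3)$.

Initially $\dot X=0$, $\dot z=0$ and $\dot\lambda_i=r^2$. The costs are decoupled, so the flow is monotone and its speed cannot increase. Halving the distance to the equilibria therefore takes time at least $3/(4r)$. Hence the equilibrium set is not even locally exponentially stable. □

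In general $G$ is not monotone. We compare it with the full-information map $G_0(X)=\mathcal R^\top F(\mathcal RX)+cLX$. For $\omega\in\Xi$, let $\mathcal A(\omega)$ be the set of *residuals* $\rho=\operatorname{col}(\rho_X,\rho_z,\rho_\lambda)$ of the form
$$\rho_X=G_0(X)+B^\top\lambda+\mathcal R^\top\xi,\qquad\rho_z=-L\lambda,\qquad\rho_\lambda=\mathbf b-BX+L\lambda+Lz+\nu,\tag{4}$$
with $\xi\in\mathrm N_\Omega(x)$ and $\nu\in\mathrm N_+(\lambda)$. We have $\mathcal A=\mathcal T+\mathrm N_\Xi$ with $\mathcal T$ monotone and Lipschitz, so $\mathcal A$ is maximal monotone. Its flow smooths like a subgradient flow, even when the game has no potential.

**Lemma 2.** Let $-\dot\omega\in\mathcal A(\omega)$, where $\dot\omega$ is the right derivative. For every $\omega'\in\Xi$, $\rho'\in\mathcal A(\omega')$ and $t\ge1$,
$$\|\dot\omega(t)\|\lesssim\frac{\|\omega(0)-\omega'\|}{t}+\|\rho'\|,\qquad\int_t^\infty\|\dot X\|^2\lesssim\|\dot\omega(t)\|^2.\qquad\square$$

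*Proof:* See Appendix B. ∎

Lemma 2 will show that each of the $O(\log t)$ time scales contributes $O(\varepsilon)$ to the error. The next lemma limits how well these contributions can align. Write $\Delta x_k=x_k-x_{k-1}$.

**Lemma 3.** Let $K\ge1$, $\varrho=K/(K+1)$ and $\sum_{l\ge0}\gamma_l\mathsf z^l=(1-\varrho\mathsf z)^{-\beta}$. Then $0\le\gamma_l\le1$. For sequences indexed by $0,\dots,K$, set
$$[f,x]:=\sum_{1\le j\le k\le K}\gamma_{k-j}\,\Delta f_k^\top\Delta x_j .$$

i) If $f_k\in\partial\phi(x_k)$ for a proper convex function $\phi$, then $[f,x]\ge0$.

ii) If $f_k=F(x_k)$, then $K^{\beta-1}\|x_K-x_0\|^2\lesssim[f,x]$. □

*Proof:* See Appendix C. ∎

**Theorem 1.** Let $\omega$ solve (3), let $\bar\omega$ be any undisturbed equilibrium, and put $\eta(t)=\varepsilon+\|\omega(0)-\bar\omega\|/\sqrt{1+t}$.

i) For all $t\ge0$,
$$\|X(t)-X^*\|\lesssim\eta(t)\log^p(2+t),\tag{5}$$
$$\|(Ax(t)-b)_+\|+\|X^\perp(t)\|+\|\lambda^\perp(t)\|\lesssim\eta(t).\tag{6}$$

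ii) Suppose $\varepsilon>0$ and $Ax^\circ\le b-\sigma\mathbf 1$ for some $x^\circ\in\Omega$ and $\sigma>0$. Put $\Gamma=(\varepsilon+\|F(x^\circ)\|+\|Ax^\circ-b\|)^2/\sigma$. Then $\omega$ is bounded and
$$\limsup_{t\to\infty}\|X(t)-X^*\|\lesssim\varepsilon\log^p(1+\Gamma/\varepsilon).\tag{7}$$

If $F$ is a gradient, then $p$ can be replaced by $1/2$. □

*Proof:* See Appendix D. ∎

**Theorem 2.** Fix the graph, $0<\mu\le\theta_0=\theta$, the gain $c$ and $\bar a>0$. There are constants $C,Q>1$ with the following property. For each $m\ge1$ and $\varepsilon>0$, there exist a quadratic game with these parameters, $m$ constraints and $\Omega=\mathbb R^{2m+N-2}$, and a disturbance with $\|d\|\le\varepsilon$, such that a solution starting at an equilibrium satisfies
$$\|x(Q^m)-x^*\|\ge\varepsilon m^p/C,\qquad\limsup_{t\to\infty}\|x(t)-x^*\|\ge\varepsilon m^p/C .$$
The game has a strictly feasible point with $\Gamma/\varepsilon\le C^m$. □

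*Proof:* See Section V and Appendix E. ∎

**Remark 2.** Given $T\ge Q$, take $m=\lfloor\log_QT\rfloor$ and delay the disturbance by $T-Q^m$. The worst error at time $T$, over games and disturbances and starting from equilibrium, is then exactly of order $\varepsilon\log^pT$. The dependence of (7) on $\Gamma/\varepsilon$ is optimal in the same sense. For $\theta_0=\mu$ the example is a potential game, so the exponent $1/2$ is also optimal in that class. □

**Remark 3.** If the game is strictly feasible and $d(t)\to0$, applying (7) from later and later times gives $x(t)\to x^*$. The controller therefore tolerates the vanishing error of a disturbance observer, such as the one in [5]. □

## IV. Double-integrator agents

Let $\Omega=\mathbb R^n$. The controller of [1, §IV], in its compact form, fixes $h_i>0$ and evaluates $u_i$ and the internal dynamics in (2) at the predictions $\zeta_i=x_i+h_iv_i$. With a force disturbance, the agents obey
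$$\dot x_i=v_i,\qquad\dot v_i=(u_i-v_i)/h_i+d_i .$$
Constants may now also depend on the $h_i$.

**Theorem 3.** Let $\|d\|\le\varepsilon$. From an equilibrium, $\|x(t)-x^*\|\lesssim\varepsilon\log^p(2+t)$. Under the hypothesis of Theorem 1(ii), the bound (7) holds for $\|x(t)-x^*\|$ from every initial state. Theorem 2 holds for these agents whenever $m$ exceeds a constant. □

*Proof:* See Appendix F. ∎

## V. Example: a worst-case game

The game has $m$ constraints with geometrically separated response times. The disturbance charges their multipliers one at a time, from slowest to fastest, and multiplier $k$ displaces the actions along a vector $e_k$. We arrange that a fast constraint cannot see the displacements left by slower ones, so it does not undo them. In a quadratic potential game this would force the $e_k$ to be orthogonal in the Hessian metric. A rotational term in $F$ allows them to align.

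Let $\kappa=\theta_0/\mu$ and $\varphi=\arccos(1/\kappa)=(1-\beta)\pi/2$. Equip the complex span of the functions $e_k(s)=\mathrm e^{\mathrm iks}$, $k=1,\dots,m$, with the norm
$$\|f\|^2=\frac1\pi\int_0^\pi|f(s)|^2\cot^{1-\beta}(s/2)\,ds.\tag{8}$$
An orthonormal basis identifies this space with $\mathbb C^m=\{x_1+\mathrm ix_2\}$, the joint action space of agents 1 and 2. Let $U$ be multiplication by $\mathrm e^{\mathrm i\varphi}$.

The function $\Theta(\mathsf z)=\big(\frac{1+\mathsf z}{1-\mathsf z}\big)^{1-\beta}$ belongs to the Hardy space $H^1$. Its boundary values are $\Theta(\mathrm e^{\pm\mathrm is})=\mathrm e^{\pm\mathrm i\varphi}\cot^{1-\beta}(s/2)$ for $0<s<\pi$. By the mean value property,
$$g_{kj}:=(Ue_k)^\top e_j=\frac1{2\pi}\int_{-\pi}^\pi\mathrm e^{\mathrm i(k-j)s}\,\Theta(\mathrm e^{\mathrm is})\,ds=\begin{cases}0,&j<k,\\1,&j=k.\end{cases}\tag{9}$$
In particular $\|e_k\|^2=\kappa$, so $|g_{kj}|\le\kappa$ for all $j,k$.

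Set $Q=1+\kappa\max\{25,N\theta_0/\bar a^2\}$ and $\tau_k=Q^{m+1-k}$. Let row $k$ of $[A_1,A_2]$ be $\sqrt{N\theta_0/\tau_k}\,(Ue_k)^\top$, and let all $b_i=0$. The other agents have scalar actions, costs $\mu x_i^2/2$ and $A_i=0$. Their actions will stay at zero and are omitted below. Then $\|A\|^2\le N\theta_0\kappa/(Q-1)\le\bar a^2$.

For a vector $\lambda^*>0$ chosen in Appendix E, let
$$
\begin{aligned}
J_1&=\tfrac\mu2\|x_1\|^2-\theta_0\sin\varphi\;x_1^\top x_2-\lambda^{*\top}A_1x_1,\\
J_2&=\tfrac\mu2\|x_2\|^2+\theta_0\sin\varphi\;x_1^\top x_2-\lambda^{*\top}A_2x_2 .
\end{aligned}
$$
The pseudo-gradient $F(x)=\theta_0Ux-A^\top\lambda^*$ satisfies Standing Assumption 2, and $\operatorname{col}(0,0,\mathbf 1_N\otimes\lambda^*)$ is an equilibrium.

## VI. Conclusion and outlook

In the worst case, coupling constraints multiply the disturbance gain of the controllers in [1] by a fractional power of a logarithm, with an exponent set by the condition number of the game. Our lower bound uses games of growing dimension. We do not know whether one fixed game with curved local sets can have a superlinear gain as $\varepsilon\to0$. Disturbances on the communication links are not covered.

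## Appendix

### A. Preliminary estimates

Let $\ell\in\mathbb R^m$ be the componentwise minimum of $\lambda_1,\dots,\lambda_N$. Put $\boldsymbol\ell=\mathbf 1_N\otimes\ell$ and $w=\lambda-\boldsymbol\ell$. Both vectors lie between $0$ and $\lambda$, so both are orthogonal to every $\nu\in\mathrm N_+(\lambda)$.

Let $\rho\in\mathcal A(\omega)$ and $\rho'\in\mathcal A(\omega')$. A tilde denotes an unprimed quantity minus its primed counterpart. For each constraint, the entries of $\tilde w$ are bounded by the spread (maximum minus minimum) of the corresponding entries of $\tilde\lambda$. Hence $\|\tilde w\|^2\lesssim\tilde\lambda^\top L\tilde\lambda$. Also $\|\tilde X\|^2\lesssim\|\tilde x\|^2+\tilde X^\top L\tilde X$. The skew terms in (4) cancel, so
$$E:=\|\tilde X\|^2+\|\tilde w\|^2+\tilde\xi^\top\tilde x+\tilde\nu^\top\tilde\lambda\ \lesssim\ \tilde\rho^\top\tilde\omega.\tag{10}$$
By the definition of normal cones,
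$$\tilde\xi^\top\tilde x\ge-\xi'^\top\tilde x\ge0,\qquad\tilde\nu^\top\tilde\lambda\ge-\nu'^\top\tilde\lambda=-\nu'^\top\lambda\ge0.\tag{11}$$

For $i\ne j$, the block $(cLX)^i_j$ equals the corresponding block of $\rho_X$. Moreover $\sum_i(LX)^i_j=0$. Together with $\rho_z=-L\lambda$, this gives
$$\|X^\perp\|\lesssim\|\rho_X\|,\qquad\|w\|\lesssim\|\rho_z\|.\tag{12}$$

The Lipschitz maps $G$ and $G_0$ agree on the consensus subspace. For some constant $\alpha_1$, we claim that
$$(G(X)-G_0(X'))^\top\tilde X\ge2\alpha_1\|\tilde X\|^2-C\min\{\|X^\perp\|,\|X'^\perp\|\}^2.$$
For the bound with $X^\perp$, replace $G(X)$ by $G_0(X)$, at a cost $C\|X^\perp\|\|\tilde X\|$, and use the strong monotonicity of $G_0$. For the bound with $X'^\perp$, replace $X'$ by its consensus component, at a cost $C\|X'^\perp\|(\|\tilde X\|+\|X'^\perp\|)$, and use Lemma 1. Young's inequality concludes both cases.

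Now let $\omega$ solve (3), and let $\omega'$ be any Lipschitz curve with $\rho'(t)\in\mathcal A(\omega'(t))$. The claim and (12) give, almost everywhere,
$$\tfrac12\tfrac{d}{dt}\|\tilde\omega\|^2\le-\alpha_1\|\tilde X\|^2+C\varepsilon^2+C\min\{\|X^\perp\|,\|\rho'_X\|\}^2+\|\dot\omega'+\rho'\|\,\|\tilde\omega\|.\tag{13}$$

### B. Proof of Lemma 2

Let $S=\|\dot\omega\|$, which is nonincreasing. Apply (10) to $\omega(\cdot+h)$ and $\omega(\cdot)$, integrate, divide by $h^2$ and let $h\downarrow0$. Fatou's lemma gives
$$\int_s^\infty\big(\|\dot X\|^2+\|\dot w\|^2\big)\lesssim S(s)^2,\tag{14}$$
which proves the second claim.

Now compare $\omega$ with the fixed point $\omega'$. Put $D=\|\tilde\omega(0)\|+t\|\rho'\|$, and assume $D>0$, the other case being trivial. By (10), $E\lesssim-(\dot\omega+\rho')^\top\tilde\omega$. Thus, on $[0,t]$,
$$\|\tilde\omega\|\le D,\qquad E\lesssim D(S+\|\rho'\|),\qquad\int_0^tE\lesssim D^2.\tag{15}$$

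*Step 1: $S(1)\lesssim D$.* Write $\rho'=\mathcal T(\omega')+\mathsf n'$ with $\mathsf n'\in\mathrm N_\Xi(\omega')$, and let $\phi=-\mathsf n'^\top\tilde\omega$. By (11), $0\le\phi\le E$. Wherever a curve in a convex set is differentiable, its velocity is orthogonal to the normal cone. Therefore, almost everywhere,
$$S^2=-\dot\omega^\top\mathcal T(\omega)=-\dot\omega^\top\big(\mathcal T(\omega)-\mathcal T(\omega')+\rho'\big)-\dot\phi\le CDS-\dot\phi .$$
Hence $S^2\le C^2D^2-2\dot\phi$. By (15), some $s\le\frac12$ has $\phi(s)\lesssim D^2$. Integration over $[s,1]$ gives the claim.

*Step 2: an energy identity.* With $g=G_0(X)-G_0(X')$, we have
$$
\begin{aligned}
\dot X+\rho'_X&=-g-B^\top\tilde\lambda-\mathcal R^\top\tilde\xi,\qquad \dot z+\rho_z'=L\tilde w,\\
\dot\lambda+\rho'_\lambda&=B\tilde X-L\tilde w-L\tilde z-\tilde\nu .
\end{aligned}\tag{16}
$$
Define the Lipschitz function
$$\Psi=\tilde\lambda^\top B\tilde X+\tilde w^\top L\tilde z-\xi'^\top\tilde x+\nu'^\top(\boldsymbol\ell-w).$$
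By (16), its first two terms equal $-(\dot X+\rho_X'+g)^\top\tilde X-\tilde\xi^\top\tilde x$ and $(\dot z+\rho'_z)^\top\tilde z$. By (11), each of the last two is at most $E$ in absolute value. So
$$|\Psi|\lesssim D(S+\|\rho'\|).\tag{17}$$

Almost everywhere, $\xi^\top\dot x=\nu^\top\dot{\boldsymbol\ell}=\nu^\top\dot w=0$, because $\nu$ is normal to the orthant at both $\boldsymbol\ell$ and $w$. Also $L\dot{\boldsymbol\ell}=0$. Multiply the three equations in (16) by $\dot X$, $\dot z$ and $\dot{\boldsymbol\ell}-\dot w$, respectively, and substitute into $\dot\Psi$. This yields
$$
\begin{aligned}
\dot\Psi={}&\|\dot{\boldsymbol\ell}\|^2+\|\dot z\|^2-\|\dot X\|^2-\|\dot w\|^2\\
&-g^\top\dot X+\dot w^\top(2B\tilde X-L\tilde w)+\rho'^\top\operatorname{col}(-\dot X,\dot z,\dot{\boldsymbol\ell}-\dot w).
\end{aligned}
$$
In absolute value, the second line is $\lesssim\sqrt E\,(\|\dot X\|+\|\dot w\|)+\|\rho'\|S$.

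*Step 3: iteration.* Let $1\le s\le t/2$. By (14), (15) and Cauchy–Schwarz, the integral of the last bound over $[s,2s]$ is $\lesssim DS(s)$. Integrating the identity, and using (14) and (17), gives
$$sS(2s)^2\le\int_s^{2s}S^2\lesssim S(s)^2+DS(s)+D\|\rho'\|\lesssim DS(s)+D^2/s,$$
where the last inequality uses Step 1. For a large constant $C$, the function $a(s)=sS(s)/D$ thus satisfies $a(2s)^2\le C(a(s)+1)$, and $a\le C$ on $[1,2]$. Start from the point $2^{-j}t\in[1,2)$ and double repeatedly. Induction gives $a(t)\le C+1$. ∎

### C. Proof of Lemma 3

Extend all sequences to $\mathbb Z$ by their end values. For $0<r<1$ and $j\le k$,
$$r^{k-j}=(1-r)^2\sum_{a\le j,\ b\ge k}r^{b-a}.\tag{18}$$
Moreover $\gamma_l=\mathbb E(\varrho Z)^l$, where $Z$ has the $\mathrm{Beta}(\beta,1-\beta)$ law, or $Z=1$ if $\beta=1$. In particular $0\le\gamma_l\le1$.

i) By (18), $[f,x]$ is a nonnegative mixture of the sums
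$$\sum_{a\le j\le k\le b}\Delta f_k^\top\Delta x_j=f_b^\top(x_b-x_{a-1})-\sum_{k=a}^bf_{k-1}^\top\Delta x_k .$$
On the right, the first term is at least $\phi(x_b)-\phi(x_{a-1})$, and the subtracted sum is at most this number.

ii) The map $x\mapsto x-(\mu/\theta_0^2)F(x)$ is Lipschitz with constant $q=\sqrt{1-\mu^2/\theta_0^2}=\cos(\beta\pi/2)$. Let $g_k$ be its value at $x_k$, and set
$$\hat x(s)=\sum_k\Delta x_k\mathrm e^{\mathrm iks},\qquad\hat g(s)=\sum_k\Delta g_k\mathrm e^{\mathrm iks},\qquad W(s)=1-\varrho\mathrm e^{\mathrm is}.$$
Integrals without limits are averages over $s\in[-\pi,\pi]$. The Poisson kernel expansion and (18) give
$$\int\frac{\|\hat g\|^2}{|1-r\mathrm e^{\mathrm is}|^2}=\frac{1-r}{1+r}\sum_{a\le b}r^{b-a}\|g_b-g_{a-1}\|^2\le q^2\int\frac{\|\hat x\|^2}{|1-r\mathrm e^{\mathrm is}|^2}.$$
The weight $|W|^{-\beta}$ is a positive multiple of $\int_0^\infty u^{-\beta/2}(|W|^2+u)^{-1}du$. Each $|W|^2+u$ is a positive multiple of $|1-r\mathrm e^{\mathrm is}|^2$ for some $r\in(0,1)$. Therefore
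$$\int|W|^{-\beta}\|\hat g\|^2\le q^2\int|W|^{-\beta}\|\hat x\|^2 .$$
By Parseval and Cauchy–Schwarz,
$$\frac\mu{\theta_0^2}[f,x]=\operatorname{Re}\int W^{-\beta}(\hat x-\hat g)^*\hat x\ \ge\int\big(\operatorname{Re}W^{-\beta}-q|W|^{-\beta}\big)\|\hat x\|^2 .$$

Let $\psi=|\arg W|<\pi/2$. By concavity,
$$\cos\beta\psi-q\ge(1-q)\big(1-\tfrac{2\psi}\pi\big)\ge\tfrac2\pi(1-q)\cos\psi .$$
Since $\cos\psi\ge(1-\varrho)/|W|$ and $|W|\ge1-\varrho$, the weight in the last integral is at least a constant times $K^{\beta-2}|W|^{-2}$.

Finally, $\int|W|^{-2}\|\hat x\|^2=\sum_{k\ge1}\|y_k\|^2$, where $y_0=0$ and $y_k=\varrho y_{k-1}+\Delta x_k$. We have
$$x_K-x_0=y_K+(1-\varrho)\sum_{k=1}^{K-1}y_k,\qquad\sum_{k\ge K}\|y_k\|^2\ge\tfrac K2\|y_K\|^2 .$$
So $K\|x_K-x_0\|^2\lesssim\sum_k\|y_k\|^2$, which completes the proof. ∎

### D. Proof of Theorem 1

For $t<1$, part (i) follows from (13) with $\omega'=\bar\omega$ and $\rho'=0$. Fix $t\ge1$. In this proof put $\eta=C_0\varepsilon+\|\omega(0)-\bar\omega\|/\sqrt t$, where $C_0\ge1$ is a constant to be chosen.

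For $1\le\tau\le t$, call a pair $(\omega',\rho')$ with $\rho'\in\mathcal A(\omega')$ *$\tau$-admissible* if
$$\|\omega(t-\tau)-\omega'\|\le\eta\sqrt\tau,\qquad\|\rho'\|\le\eta/\sqrt\tau .$$
The pair $(\bar\omega,0)$ is $t$-admissible. For any $\tau$-admissible pair, (13), Gronwall's inequality and (12) give
$$\sup_{[t-\tau,t]}\|\omega-\omega'\|^2+\int_{t-\tau}^t\|X^\perp\|^2\lesssim\tau\eta^2.\tag{19}$$

*Step 1: passing to a shorter scale.* Take a $\tau$-admissible pair with $\tau\ge8$, and let $T=\tau^{1/3}$. By (19), some interval $[s,s+T]\subset[t-\tau,t-\tau/2]$ has $\int_s^{s+T}\|X^\perp\|^2\lesssim T\eta^2$. Let $\omega^c$ be the flow of $\mathcal A$ with $\omega^c(s)=\omega(s)$. Lemma 2 and (19) give
$$\|\dot\omega^c(r)\|\lesssim\frac{\eta\sqrt\tau}{r-s}\quad(s+1\le r\le t),\qquad\int_{s+T}^\infty\|\dot X^c\|^2\lesssim\frac{\tau\eta^2}{T^2}=T\eta^2 .$$

Apply (13) to the curve $\omega^c$, with residual $-\dot\omega^c$. Bound the minimum by $\|X^\perp\|$ before time $s+T$, and by $\|\dot X^c\|$ afterwards. For $r\in[t-\tau/4,t]$, we obtain
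$$\|\omega(r)-\omega^c(r)\|^2\le C_1\big(C_0^{-2}+\tau^{-2/3}\big)\tau\eta^2,\qquad\|\dot\omega^c(r)\|^2\le C_1\eta^2/\tau,$$
with $C_1$ independent of $C_0$.

Set $\delta=\min\{\frac14,1/C_1\}$. Then choose constants $C_0$ and $\tau_*\ge\max\{8,1/\delta\}$ such that $C_1(C_0^{-2}+\tau_*^{-2/3})\le\delta$. If $\tau\ge\tau_*$, the pair $(\omega^c,-\dot\omega^c)$ at time $t-\delta\tau$ is $\delta\tau$-admissible.

*Step 2: a chain of approximate equilibria.* Let $\tau_k=\delta^kt$, and let $K\ge0$ be the first index with $\tau_K<\tau_*$. Then $\tau_K\ge1$ and $K\lesssim\log(2+t)$. Step 1 and (19) provide pairs $\rho_k\in\mathcal A(\omega_k)$, $0\le k\le K$, with $\omega_0=\bar\omega$ and
$$\|\omega(t)-\omega_k\|\lesssim\eta\sqrt{\tau_k},\qquad\|\rho_k\|\le\eta/\sqrt{\tau_k}.\tag{20}$$

Subscripts now label members of the chain. Let $x_k,\ell_k,\xi_k$ correspond to $(\omega_k,\rho_k)$, and put $f_k=F(x_k)$. Let $\nu_k\in\mathbb R^m$ be the sum, over the agents, of the blocks of $\nu$ in (4). Then $\nu_k\le0\le\ell_k$ and $\ell_k^\top\nu_k=0$, that is, $\ell_k\in\mathrm N_{\mathbb R^m_{\le0}}(\nu_k)$. Summing (4) over the agents and using (12) gives
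$$\|f_k+\xi_k+A^\top\ell_k\|+\|Ax_k-b-\nu_k\|\lesssim\eta/\sqrt{\tau_k}.\tag{21}$$
At $k=K$, the estimates (12), (20) and (21) prove (6). If $K=0$, then (20) also proves (5).

*Step 3: summing over scales.* By (20), $\|\Delta\ell_k\|\lesssim\eta\sqrt{\tau_k}$. Hence (21) implies, for $j\le k$,
$$\big|(\Delta f_k+\Delta\xi_k)^\top\Delta x_j+\Delta\ell_k^\top\Delta\nu_j\big|\lesssim\eta\,\delta^{(K-k)/2}\|\Delta x_j\|+\eta^2\delta^{(k-j)/2}.$$
For $j=k$ the left side is at least $\mu\|\Delta x_k\|^2$, so $\|\Delta x_k\|\lesssim\eta$. Multiplying by $\gamma_{k-j}\le1$ and summing gives
$$[f,x]+[\xi,x]+[\ell,\nu]\lesssim K\eta^2 .$$
The last two brackets are nonnegative by Lemma 3(i). Lemma 3(ii) then gives $\|x_K-x^*\|\lesssim\eta K^{p}$. Together with (12) and (20) at $k=K$, this proves (5).

If $F$ is a gradient, use the bracket with $\beta=1$. Apply Lemma 3(ii) to the map $x\mapsto\mu x$, and Lemma 3(i) to $x\mapsto F(x)-\mu x$, which is the gradient of a convex function. This gives the exponent $1/2$.

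*Step 4: proof of (ii).* Put $\Phi=\sqrt{\sigma\Gamma}$, so that $\max\{\varepsilon,\sigma\}\le\Phi\le\Gamma$. Let $X^\circ=\mathbf 1_N\otimes x^\circ$. The average of the $z_i$ is conserved. Choose $z^\circ$ with this average and with
$$BX^\circ-\mathbf b-Lz^\circ=s^\circ:=\mathbf 1_N\otimes(Ax^\circ-b)/N .$$
Tildes now denote deviations from $\omega^\circ=\operatorname{col}(X^\circ,z^\circ,0)$. Put $V=\|\tilde\omega\|^2$ and $M=\|\tilde X\|+\|\lambda\|$. By Lemma 1,
$$\tfrac12\dot V\le-\alpha\|\tilde X\|^2+\Phi\|\tilde X\|-\tfrac\sigma N\|\lambda\|\le C\Phi^2-\tfrac\sigma NM.\tag{22}$$

Componentwise, $\dot\lambda\ge B\tilde X+s^\circ-L\lambda-L\tilde z$. Integrate this against the tent function $\chi$ of height one on $[t,t+2]$, treating $\dot\lambda$ by parts. The negative part of $L\int\chi\tilde z$ then has norm $\lesssim\Phi+\int_t^{t+2}M$. The blocks of this vector sum to zero, and so do those of $\tilde z$. Hence the same bound holds for $\|\int\chi\tilde z\|$.

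Since $\|\dot z\|\lesssim M$ and $\dot V\lesssim\Phi^2$, it follows that
$$\sqrt{V(t+2)}\lesssim\Phi+\int_t^{t+2}\sqrt V\lesssim\Phi+\int_t^{t+2}M .$$
Integrating (22) now yields $V(t+2)-V(t)\le C\Phi^2-\sigma\sqrt{V(t+2)}/C$. Consequently,
$$V(t+2)\le\max\{V(t)-\Phi^2,\ C'\Gamma^2\}.$$
Thus $\omega$ is bounded and $\limsup\|\omega-\omega^\circ\|\lesssim\Gamma$.

This conclusion also applies to a constant undisturbed solution $\bar\omega$ with the same $z$-average. Hence $\limsup\|\omega-\bar\omega\|\lesssim\Gamma$. Applying (5) on late windows of length $(\Gamma/\varepsilon)^2$ proves (7). ∎

### E. Proof of Theorem 2

In the game of Section V, we prescribe the actions and then compute the disturbance that produces them.

*Step 1: the path.* Let $T=\tau_1=Q^m$, and let $\chi_k$ be the tent of height one on $[T-\tau_k,T-\tau_k/2]$. These tents have disjoint supports, and $\int\chi_k=\tau_k/4$. Define
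$$x=\sum_ko_ke_k,\qquad o_k=y_k-\chi_k,\qquad\tau_k\dot y_k=-(Ue_k)^\top x,\qquad y_k(0)=0 .$$
By (9), this is the stable triangular system
$$\tau_k\dot y_k+y_k=\chi_k-\sum_{j>k}g_{kj}o_j .$$

We show that $\int_0^\infty|o_k|\le\tau_k$ by downward induction. If this holds for $j>k$, the sum on the right has $L^1$ norm at most $\kappa\tau_k/(Q-1)\le\tau_k/25$. Now $y_k$ is the convolution of the right side with $\tau_k^{-1}\mathrm e^{-t/\tau_k}$. Therefore
$$\int_0^\infty|y_k|\le\big(\tfrac14+\tfrac1{25}\big)\tau_k,\qquad|y_k|\le1,\qquad y_k(T)\ge\tfrac1{4\mathrm e}-\tfrac1{25}>\tfrac1{20}.$$
The first bound closes the induction. The second gives
$$\|\dot x\|\le\sqrt\kappa\sum_k\frac{2\kappa(m+1-k)+4}{Q^{m+1-k}}\lesssim1 .$$

For $0<s\le1/m$, we have $\operatorname{Re}\sum_ky_k(T)\mathrm e^{\mathrm iks}\ge m\cos(1)/20$ and $\cot(s/2)\ge m$. Since $\chi_k(T)=0$, (8) gives
$$\|x(T)\|^2\gtrsim m^{-1}\,m^2\,m^{1-\beta}=m^{2p}.$$

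*Step 2: the controller states.* Feed this path into the equations in (2) for the estimates, $z$ and $\lambda$. Start at the equilibrium, and ignore the projection for now.

The errors $x^i_j-x_j$, $i\ne j$, obey a linear system driven by $\dot x_j$. Its matrix is $-c$ times the Laplacian with row and column $j$ removed, which is Hurwitz. Along an eigenvector of the Laplacian with eigenvalue $l>0$, the component $\psi$ of $\lambda$ satisfies $\ddot\psi+l\dot\psi+l^2\psi=r$, with zero initial data and $\|r\|\le\bar a\|\dot x\|$. Hence
$$\|X-\mathbf 1_N\otimes x\|+\|\lambda^\perp\|\lesssim1 .$$

The average multiplier obeys $\dot\lambda^{\rm av}=Ax/N$, so
$$(\lambda^{\rm av}-\lambda^*)_k=-\sqrt{\theta_0\tau_k/N}\;y_k,\qquad F(x)+A^\top\lambda^{\rm av}=-\theta_0U\sum_k\chi_ke_k .$$
The last expression has norm at most $\theta_0\sqrt\kappa$. Thus $\|u\|\lesssim1$, and $d:=\dot x-u$ satisfies $\|d\|\lesssim1$.

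The deviations from equilibrium do not depend on $\lambda^*$. Take $\lambda^*=C_2\sqrt T\,\mathbf 1$, with a constant $C_2$ so large that each entry exceeds twice every multiplier deviation. The projection is then inactive, and we have a solution of (2).

*Step 3: repetition and scaling.* The deviations and $d$ depend linearly and time-invariantly on the path, and they decay exponentially. Superpose copies delayed by $0,P,2P,\dots$, with $P>T$. For large $P$, the upper bounds at most double, and $\|x(T+iP)\|\gtrsim m^p$ for all $i\ge0$. The resulting disturbance is bounded by a constant $\varepsilon_0$.

By (9) and back substitution, the equations $(Ue_k)^\top x^\circ=-1$ have a solution $x^\circ=\sum_kc_ke_k$ with $|c_k|\le(1+\kappa)^{m-k}$. This point is strictly feasible, with $\sigma=\sqrt{N\theta_0/T}$. Hence $\Gamma/\varepsilon_0\le C^m$. Multiplying the solution, $d$, $\lambda^*$ and $x^\circ$ by $\varepsilon/\varepsilon_0$ completes the proof. ∎

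### F. Proof of Theorem 3

We have $\dot\zeta_i=u_i+h_id_i$. The predictions and the controller states therefore solve (2) with disturbance $\operatorname{col}(h_id_i)$, and Theorem 1 applies to them. The positions satisfy $h_i\dot x_i=\zeta_i-x_i$. This filter has a positive kernel of unit mass, so both upper bounds pass from $\zeta$ to $x$.

For the lower bound, let $\zeta$ follow the path of Appendix E, scaled by a constant so that the force disturbance is at most $\varepsilon$. Starting from rest, $\|x_i-\zeta_i\|\le h_i\sup\|\dot\zeta_i\|\lesssim\varepsilon$. Once $m$ exceeds a constant, $\|x-\zeta\|$ is less than half the lower bound for $\|\zeta-x^*\|$. ∎
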